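# On an Elementary Proof of the Oja–Karhunen Theorems on Stochastic Approximation of Eigenvectors

Claude

*Autonomous unpublished manuscript*

The Oja–Karhunen algorithm estimates eigenvectors of the common mean of independent, uniformly bounded, symmetric random matrices. Its two theorems on almost sure convergence to eigenvectors are derived, under their original assumptions, from one deterministic inequality for a quadratic form. For several eigenvectors, with simple positive leading eigenvalues and the usual gains, the original recurrence hypothesis is also shown to be unnecessary when the samples have densities.

## 1. Introduction

In principal component analysis of a data stream, the leading eigenvectors of a symmetric $n\times n$ matrix $A$ have to be found from random matrices $A_1,A_2,\ldots$ with mean $A$, each seen only once. Oja and Karhunen [11] studied the recursion

$$\tilde X_k=X_{k-1}+A_kX_{k-1}\Gamma_k, \tag{1}$$

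$$X_k=\tilde X_kR_k^{-1}. \tag{2}$$

Here $X_k$ has orthonormal columns $x_k^{(1)},\ldots,x_k^{(s)}$, the gain matrix $\Gamma_k$ is diagonal and nonrandom, and (2) is Gram–Schmidt orthonormalization. The eigenvalues are estimated, with scalar gains $\gamma_k$, by

$$\sigma_k^{(j)}=(1-\gamma_k)\sigma_{k-1}^{(j)}+\gamma_k\,x_{k-1}^{(j)T}A_kx_{k-1}^{(j)}. \tag{3}$$

The starting value $X_0$ is fixed, or random and independent of the samples. Under the assumptions below, $\tilde X_k$ has full rank from a nonrandom index on. Should it lose rank earlier, put $X_k=X_{k-1}$.

The main result of [11] is the almost sure convergence of (1), (2). It is stated there as Theorem 1 for one column and, under a recurrence hypothesis, as Theorem 2 for several columns. Both are proved below, with the same numbering of theorems and assumptions. We also show that the recurrence hypothesis can be dropped if the samples have densities, the limits then being determined up to sign.

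The original proof uses the Kushner–Clark theorem, a stability analysis of differential equations, and a separate recurrence argument. Brandière and Duflo [4] later gave general conditions under which stochastic algorithms avoid unstable equilibria, and Brandière [3] applied an extension of them to principal components. Qiu, Ma, Milzarek and Zhang [12] treat avoidance of saddle points by a pathwise Lyapunov–Perron method.

Closer to this paper is the study of the unnormalized product of the matrices $I+\gamma_kA_k$, which goes back to Benzécri [1]. The simplest earlier proofs of almost sure convergence known to us are the martingale proofs of this kind by Duflo [5] and by Monnez and Skiredj [10]. The finite-sample bounds of Jain et al. [8] and of Gu, Kumar, Tian and Yang [6] rest on moments of the same product. We take two ideas from this line of work: to postpone the normalization, and to use the fact that a vector with a density misses any proper subspace independent of it.

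Our proof estimates no moments of the product. The noise is removed path by path with the substitution $z_k=(I+T_k)y_k$, where $T_k$ is the tail of the noise series. This is the transformation of Harris and Lutz [7], used for difference equations by Benzaid and Lutz [2]. An indefinite quadratic form then increases along every solution, a device from Lyapunov's instability theory (see also Lewowicz [9]). Neither device is new, and the resulting dichotomy is of the classical Poincaré–Perron type. The contribution is that together they give a short proof for all columns, including columns with different gains.

Apart from Fubini's theorem, the proofs use one fact from probability [13, Chap. 12]:

**(K)** *If $\xi_k$ are uniformly bounded martingale differences and $\gamma_k$ are constants with $\sum\gamma_k^2<\infty$, then $\sum\gamma_k\xi_k$ converges almost surely.*

Theorem 1 needs (K) only for independent $\xi_k$, where it is Kolmogorov's convergence criterion.

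## 2. Convergence to the Dominant Unit Eigenvector

For $s=1$ the algorithm is

$$\tilde x_k=(I+\gamma_kA_k)x_{k-1},\qquad x_k=\tilde x_k/\|\tilde x_k\|. \tag{4}$$

Vectors carry the Euclidean norm and matrices the operator norm. Let $\lambda^{(1)}\ge\cdots\ge\lambda^{(n)}$ be the eigenvalues of $A$, with orthonormal eigenvectors $c^{(1)},\ldots,c^{(n)}$. The assumptions of [11] are these.

**A1.** *The $A_k$ are independent and symmetric, $E\{A_k\}=A$, and $\|A_k\|\le\alpha$ almost surely for some constant $\alpha$.*

**A2.** *The eigenvalue $\lambda^{(1)}$ is simple.*

**A3.** *$\gamma_k\ge0$, $\sum\gamma_k=\infty$, and $\sum\gamma_k^2<\infty$.*

**A4.** *The $A_k$ have densities, and these have a common positive lower bound near $A$.*

Densities of the $A_k$ refer to Lebesgue measure on the symmetric matrices. The lower bound in A4 will not be needed.

We begin with a deterministic lemma. The symbols $O(\gamma_k)$ and $o(\gamma_k)$ mean $\gamma_k$ times a bounded sequence and $\gamma_k$ times a sequence tending to zero, so zero gains are allowed.

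**LEMMA 1.** *Let $\gamma_k\ge0$, $\gamma_k\to0$, and $\sum\gamma_k=\infty$. Let $B$ be a symmetric matrix whose largest eigenvalue is simple, with unit eigenvector $c$. Let $M_k=I+O(\gamma_k)$, $k>m$, be invertible matrices such that*

$$M_k=I+\gamma_kB+T_{k-1}-T_k+o(\gamma_k) \tag{5}$$

*for some matrices $T_k\to0$. For $v\in\mathbb R^n$ put $y_k=M_k\cdots M_{m+1}v$, and for $v\neq0$ put $w_k(v)=y_k/\|y_k\|$. Then there is a subspace $H\ne\mathbb R^n$ such that*

(a) *$w_k(v)$ tends to $c$ or to $-c$ for every $v\notin H$;*

(b) *$c^Tw_k(v)\to0$ uniformly over nonzero $v\in H$.*

*Proof.* Choose $\mu$ below the largest eigenvalue of $B$ and above all the others. Multiplying $M_k$ by $e^{-\mu\gamma_k}$ leaves $w_k$ unchanged and replaces $B$ by $B-\mu I$ in (5). So we may assume that the eigenvalue belonging to $c$ is positive and all the others are negative.

Put $z_k=(I+T_k)y_k$. Since $T_k\to0$, the ratio $\|z_k\|/\|y_k\|$ tends to 1 and $z_k/\|z_k\|-w_k(v)$ tends to 0, uniformly in $v\ne0$. By (5) and $T_k(M_k-I)=o(\gamma_k)$, we have $(I+T_k)M_k=I+T_{k-1}+\gamma_kB+o(\gamma_k)$. As $(I+T_{k-1})^{-1}\to I$, this gives for large $k$

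$$z_k=\bigl(I+\gamma_kB+o(\gamma_k)\bigr)z_{k-1}, \tag{6}$$

where the error matrix does not depend on $v$.

For $0<t<1$ let

$$J=cc^T-tI,\qquad q_t(z)=z^TJz=(c^Tz)^2-t\|z\|^2 .$$

The matrices $J$ and $B$ commute, and both are positive on $c$ and negative definite on $c^\perp$. Hence $JB$ is positive definite. Let $\kappa_t>0$ be its least eigenvalue. By (6), there is an index $N_t$, independent of $v$, such that

$$q_t(z_k)-q_t(z_{k-1})=\gamma_k\,z_{k-1}^T\bigl(2JB+o(1)\bigr)z_{k-1}\ \ge\ \kappa_t\gamma_k\|z_{k-1}\|^2\qquad(k>N_t). \tag{7}$$

Define

$$H=\Bigl\{v:\ \sum_k\gamma_k\|y_{k-1}\|^2<\infty\Bigr\}. \tag{8}$$

This is a subspace because $y_k$ is linear in $v$. Writing $z$ for $y$ in (8) gives the same set.

If $v\notin H$, summing (7) gives $q_t(z_k)\to+\infty$. Thus $(c^Tz_k)^2>t\|z_k\|^2$ eventually, for every $t<1$, and so $|c^Tw_k|\to1$. The sign of $c^Tw_k$ is eventually constant, since $M_k\to I$ implies $w_k-w_{k-1}\to0$. This proves (a).

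If $v\in H$, then $q_t(z_k)\le0$ for all $k\ge N_t$. Indeed, by (7) a positive value would be a lower bound for all later $q_t(z_l)\le\|z_l\|^2$, and the series in (8) would diverge. Thus $(c^Tz_k)^2\le t\|z_k\|^2$ for $k\ge N_t$. As $t>0$ is arbitrary, this proves (b).

Finally, by invertibility, for each $k$ some $v$ has $w_k(v)=c$. For large $k$, (b) shows that this $v$ is not in $H$. Hence $H\ne\mathbb R^n$. ∎

By (8), with $\mu$ and the gains fixed, "$v\in H$" is a Borel condition on $v,M_{m+1},M_{m+2},\ldots$. We may therefore apply the lemma path by path to random matrices.

**THEOREM 1.** *Under A1–A4, the sequence $x_k$ in (4) converges almost surely, and its limit is $c^{(1)}$ or $-c^{(1)}$.*

*Proof.* Fix $m$ with $\gamma_m>0$ and $\alpha\gamma_k<1$ for all $k\ge m$. By (K), applied to each entry, almost surely the tails

$$T_k=\sum_{i>k}\gamma_i(A_i-A)$$

exist and tend to zero. The matrices $M_k=I+\gamma_kA_k=I+\gamma_kA+T_{k-1}-T_k$ then satisfy Lemma 1 with $B=A$, and $x_k=w_k(\tilde x_m)$.

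Condition on $x_0$ and on all $A_k$ with $k\ne m$. This fixes the proper subspace $H$ and the unit vector $x_{m-1}$, while $A_m$ keeps its density. The linear map $S\mapsto Sx_{m-1}$ takes the symmetric matrices onto $\mathbb R^n$, so $\tilde x_m=x_{m-1}+\gamma_mA_mx_{m-1}$ has a density on $\mathbb R^n$. Hence $\tilde x_m\notin H$ almost surely, and (a) applies. ∎

*Remark.* A4 might be read as allowing a singular part, so that the law of each $A_k$ is only assumed to dominate $\rho$ times the uniform law on a fixed ball about $A$, with $\rho>0$. The theorem still holds. The values of $A_m$ with $\tilde x_m\in H$ form a Lebesgue null set, so the conclusion has conditional probability at least $\rho$ given $x_0,A_1,\ldots,A_{m-1}$, for infinitely many $m$. By Lévy's zero–one law [13, Chap. 14], these conditional probabilities converge almost surely to the indicator of the conclusion, which therefore equals 1.

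## 3. Determination of the Further Eigenvectors

For $s$ columns, the following assumptions are made in [11].

**A5.** *The eigenvalues $\lambda^{(1)},\ldots,\lambda^{(s)}$ are simple and positive.*

**A6.** *$\Gamma_k=\gamma_k\operatorname{diag}(\theta^{(1)},\ldots,\theta^{(s)})$, where $\theta^{(1)}=1$ and all $\theta^{(j)}>0$.*

Once the earlier columns are given, each column obeys a linear recursion up to normalization. The change in the Gram–Schmidt projection telescopes, so it can be absorbed into $T_k$ along with the noise.

**LEMMA 2.** *Let A1, A3, A5, and A6 hold, and let $j\le s$. Suppose that for each $i<j$, almost surely $x_k^{(i)}$ tends to $c^{(i)}$ or to $-c^{(i)}$.*

(i) *Almost surely, either $x_k^{(j)}$ tends to one of $\pm c^{(j)}$, or $c^{(j)T}x_k^{(j)}\to0$.*

(ii) *If the $A_k$ have densities, the first alternative holds almost surely.*

*Proof.* (i) Write $\theta=\theta^{(j)}$ and $c=c^{(j)}$. Let

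$$Q_k=I-\sum_{i<j}x_k^{(i)}x_k^{(i)T},\qquad Q=I-\sum_{i<j}c^{(i)}c^{(i)T},$$

so that $Q_k\to Q$ almost surely. Let $V_k$ be the range of the projection $Q_k$, and put

$$M_k=I+Q_k-Q_{k-1}+\theta\gamma_kQ_kA_k .$$

Then

$$M_kx=Q_k(I+\theta\gamma_kA_k)x\qquad\text{for }x\in V_{k-1}. \tag{9}$$

The Gram–Schmidt map is the identity on the compact set of matrices with orthonormal columns, and it is smooth near that set. So $\|Q_k-Q_{k-1}\|\le C\gamma_k$ from a nonrandom index on, with $C$ nonrandom. Fix $m$ beyond this index such that $\gamma_m>0$ and $(C+\theta\alpha)\gamma_k<1$ for all $k\ge m$. For these $k$, the matrix $M_k=I+O(\gamma_k)$ is invertible, and by (9), $x_k^{(j)}$ is the normalization of $M_kx_{k-1}^{(j)}$. Thus

$$x_k^{(j)}=w_k(v),\qquad v=Q_m(I+\theta\gamma_mA_m)x_{m-1}^{(j)}. \tag{10}$$

The matrices $Q_{i-1}(A_i-A)$ are bounded martingale differences. By (K), almost surely

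$$T_k=Q-Q_k+\theta\sum_{i>k}\gamma_iQ_{i-1}(A_i-A)$$

exists and tends to zero. Moreover,

$$M_k-I-(T_{k-1}-T_k)=\theta\gamma_k\bigl[Q_{k-1}A+(Q_k-Q_{k-1})A_k\bigr]=\theta\gamma_kQA+o(\gamma_k).$$

This is (5) with $B=\theta QA=\theta\sum_{i\ge j}\lambda^{(i)}c^{(i)}c^{(i)T}$. By A5, the largest eigenvalue of $B$ is simple, with eigenvector $c$. Lemma 1 gives the first alternative if $v\notin H$ and the second if $v\in H$.

(ii) We first show that $H$ does not contain $V_m$. By (9) and equality of dimensions, $M_k$ maps $V_{k-1}$ onto $V_k$. So for every large $k$, some $u\in V_m$ has $w_k(u)=Q_kc/\|Q_kc\|$. Since $Q_kc\to c$, Lemma 1(b) shows that $u\notin H$ when $k$ is large enough.

Now put $S=Q_{m-1}A_mQ_{m-1}$, and condition on $X_0$, on all $A_k$ with $k\ne m$, and on $A_m-S$. In an orthonormal basis extending the columns of $X_{m-1}$, the matrix $S$ is the lower right block of $A_m$, and we have conditioned on the other entries. Hence $S$ has a conditional density on the symmetric operators of $V_{m-1}$.

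We have $Sx_{m-1}^{(i)}=0$ for $i<j$, and the first $j-1$ columns evolve without reference to the others. So the conditioning fixes these columns at all times. It therefore fixes $V_m$, the $M_k$ with $k>m$, and $H$.

By (10), $v$ is a fixed vector of $V_m$ plus $\theta\gamma_mQ_mSx_{m-1}^{(j)}$. The vector $Sx_{m-1}^{(j)}$ has a density on $V_{m-1}$, and $Q_m$ maps $V_{m-1}$ bijectively onto $V_m$ because $\|Q_m-Q_{m-1}\|<1$. So $v$ has a density on $V_m$, and almost surely it misses the proper subspace $H\cap V_m$. ∎

The recurrence hypothesis of [11] refers to the equations

$$\frac{dz^{(j)}}{d\tau}=\theta^{(j)}\bigl[Az^{(j)}-(z^{(j)T}Az^{(j)})z^{(j)}\bigr]-\sum_{i<j}(\theta^{(i)}+\theta^{(j)})(z^{(i)T}Az^{(j)})z^{(i)}. \tag{11}$$

They appear here only because that hypothesis is phrased in terms of them. Let $\mathscr D^{(j)}$ be the domain of attraction of $c^{(j)}$ in the $j$th equation, with the earlier variables at their equilibria $z^{(i)}=c^{(i)}$.

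**THEOREM 2.** *Let A1, A3, A5, and A6 hold for the recursion (1), (2).*

(i) *Suppose that almost surely, for each $j\le s$, some compact subset of $\mathscr D^{(j)}$ contains $x_k^{(j)}$ for infinitely many $k$. Then almost surely $x_k^{(j)}\to c^{(j)}$ for all $j\le s$.*

(ii) *Suppose instead that the $A_k$ have densities. Then almost surely each $x_k^{(j)}$ tends to $c^{(j)}$ or to $-c^{(j)}$.*

*Proof.* Both parts follow by induction on $j$. For (ii), the induction step is Lemma 2(ii).

For (i), put $z^{(i)}=c^{(i)}$ for $i<j$ in (11). Then $\eta=c^{(j)T}z^{(j)}$ satisfies

$$d\eta/d\tau=\theta^{(j)}\bigl(\lambda^{(j)}-z^{(j)T}Az^{(j)}\bigr)\eta ,$$

so $\eta$ either vanishes identically or keeps its sign. Hence $c^{(j)T}z>0$ on $\mathscr D^{(j)}$, and the hypothesis gives $\limsup_k c^{(j)T}x_k^{(j)}>0$. Of the possibilities in Lemma 2(i), only $x_k^{(j)}\to c^{(j)}$ remains. ∎

*Remark.* Part (i) is Theorem 2 of [11], and it does not use Lemma 2(ii). Its proof is unchanged if some $c^{(j)}$ are replaced by $-c^{(j)}$, with signs that may depend on the sample path.

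The proof also covers the reading in which $X_k$ returns infinitely often to a compact subset of the domain of attraction of $(c^{(1)},\ldots,c^{(s)})$ for the whole system (11). In that case $X_k$ has a cluster point in this domain. By induction, the first $j-1$ columns of the cluster point are $c^{(1)},\ldots,c^{(j-1)}$. Its $j$th column therefore lies in $\mathscr D^{(j)}$, and again $\limsup_k c^{(j)T}x_k^{(j)}>0$.

## 4. Convergence of the Eigenvalue Estimates

Adding the tail of the noise series also handles (3).

**THEOREM 3.** *Let A1 and A3 hold, and suppose that $x_k^{(j)}$ from (1), (2) converges almost surely to an eigenvector of $A$ with eigenvalue $\lambda^{(j)}$. Then $\sigma_k^{(j)}\to\lambda^{(j)}$ almost surely, for any initial value.*

*Proof.* We omit the superscript. By (K), almost surely $r_k=\sum_{i>k}\gamma_ix_{i-1}^T(A_i-A)x_{i-1}$ exists and tends to zero. By (3), the quantity $e_k=\sigma_k-\lambda+r_k$ satisfies

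$$e_k=(1-\gamma_k)e_{k-1}+\gamma_k\bigl(r_{k-1}+x_{k-1}^TAx_{k-1}-\lambda\bigr),$$

and the last parenthesis tends to zero. Given $\varepsilon>0$, it follows that $|e_k|-\varepsilon\le(1-\gamma_k)(|e_{k-1}|-\varepsilon)$ for all large $k$. Since $\sum\gamma_k=\infty$, we get $\limsup|e_k|\le\varepsilon$. ∎

## 5. Some Comparisons with the Earlier Proofs

The proof of Theorem 1 in [11] expands the normalization in powers of $\gamma_k$, verifies the Kushner–Clark conditions, analyzes the limiting equation, and shows that the iterates keep moving away from the hyperplane orthogonal to $c^{(1)}$. Theorem 2 there also needs the spectrum of an $ns\times ns$ linearization. None of these steps is used above.

The martingale route of [5, 10] is shorter than the original. In outline, it divides the product by $\prod(1+\gamma_k\lambda^{(1)})$ and then makes three probabilistic arguments:

1. The Robbins–Siegmund almost-supermartingale theorem controls the norm and the subordinate coordinates.
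2. Martingale convergence gives a limit for the leading coordinate.
3. A variance estimate for tail products shows that this limit is a nonzero linear function of the starting vector.

All three are replaced here by inequality (7). Its sum gives convergence outside $H$, and its sign shows that $H$ is proper. For one column, the only probabilistic limit theorem left is the convergence of a series of independent terms that does not involve the iterates.

For the further columns, the martingale route passes to exterior powers. That step relies on one matrix $I+\gamma_kA_k$ moving all the columns, which is no longer the case when the $\theta^{(j)}$ in A6 differ. Lemma 1 asks for neither independence nor a martingale structure, so it applies unchanged to every column.

The argument is qualitative. It gives no finite-sample rates of the kind obtained in [6, 8].
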